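\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,geometry,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}

\begin{document}
\title{\textbf{Tight Query Bounds for Testing Generalized Differential Privacy and the Lipschitz Property over Large Record Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dixit, Jha and Thakurta showed how to test generalized differential privacy with an oracle for the output probabilities of an algorithm, and asked whether this is possible when records come from a continuous domain. We show that it is, and we determine the cost.

Let a data set consist of $d$ independent records from a domain of size $n\le\infty$, and let the algorithm have $k$ possible outputs. A tester must accept if the algorithm is $\alpha$-differentially private. It must reject if no set of data sets of measure $\beta$ can be removed to make the algorithm $(1+\delta)\alpha$-differentially private. Put $N=kd/\beta$. For $0\le\delta\le 1/32$ and $2^{-d/4}\le\beta\le2^{-17}$, the query complexity at constant confidence, in the worst case over product distributions, is
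\[
\Theta\big(N\log\min\{n,N,1/\delta\}\big)\ \text{ adaptively},\qquad
\Theta\big(N\log\min\{n,N\}\big)\ \text{ nonadaptively}.
\]
The lower bounds hold under the uniform distribution and allow two-sided error. The matching testers have one-sided error. With $k=1$ and finite $n$, the same formulas give the complexity of testing the Lipschitz property of real functions on $[n]^d$ in the Hamming metric. For small constant $\beta$ and $n\ge d$, exact Lipschitz testing therefore takes $\Theta(d\log d)$ queries, compared with $\Theta(d)$ on the hypercube.
\end{abstract}

\section{Introduction}

Suppose that a hospital is asked to run an outside program on its patient records. The author says that the program is differentially private, so that replacing one patient's record by any other record hardly changes the distribution of the output. The hospital would like to check this before releasing anything. If each record is a single bit, a data set of $d$ records has $d$ neighbors, and one can inspect them all. Real records contain measurements, dates and text. A single data set then has far too many neighbors to inspect, and the replacements that break privacy may be rare.

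\paragraph{Privacy testing.}
Dixit, Jha and Thakurta \cite{DJT12} (see also the later version with Raskhodnikova \cite{DJRT13}) cast this check as a property testing problem. The tester may ask for the probability that the algorithm produces a given output on a given data set. It has to tell private algorithms from those that remain non-private even after an unlikely set of data sets is excluded. Their solution runs a Lipschitz tester on the log-probability of each output. They give such a tester for product distributions on $\{0,1\}^d$, and they leave continuous record domains as an open problem. We ask how far their running time can be reduced, and what it costs to enlarge the record domain.

\paragraph{The Lipschitz property in the Hamming metric.}
The reduction of \cite{DJT12} uses the Hamming metric. The known hypergrid testers, including the one used in Section~5 of \cite{DJT12}, concern the $\ell_1$ metric on $[n]^d$. These metrics agree only for $n=2$. For example, $f(x)=x_1$ is Lipschitz in $\ell_1$, but replacing one record can change it by $n-1$. In the Hamming metric an axis-parallel line is a clique, and violations on it occur between its highest and lowest values. A function can have many extreme values on a few lines, a few on many lines, or anything in between. Our main result is that even an adaptive tester has to pay for each of these scales separately.

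\subsection{Related Work}

Jha and Raskhodnikova \cite{JR13} introduced Lipschitz testing and proved an $\Omega(d)$ lower bound on the hypercube, using the method of \cite{BBM12}. Chakrabarty and Seshadhri \cite{CS13} gave an $O(d/\beta)$ upper bound, where $\beta$ is the proximity parameter. Hypergrids with the $\ell_1$ metric were studied in \cite{AJMR12,CS13}. Chakrabarty, Dixit, Jha and Seshadhri \cite{CDJS17} then handled all product distributions, and proved an adaptive $\Omega(d\log n)$ lower bound for the uniform one. That logarithm comes from searching an ordered line. It does not transfer to the Hamming metric, where we show that the complexity stays bounded as $n\to\infty$. For the Hamming metric we know of no earlier lower bound that is superlinear in $d$.

The closest result in spirit is that of Baleshzar et al.\ \cite{BCPRS20}. They show that testing unateness of real functions on the hypercube, at constant proximity, takes $\Theta(d)$ adaptive and $\Theta(d\log d)$ nonadaptive queries. We borrow two ideas from them: choosing the scale of a hard instance at random, and waiting for a rare event to recur only after it has been seen once. In our problem the logarithm survives adaptivity when $\delta$ is small, and this needs a different construction. Its nested intervals resemble the hard instances for monotonicity testing \cite{CS14}. Its simulation step is similar in spirit to lifting for parity decision trees \cite{CMSS23}. Our nonadaptive tester is an application of Levin's work investment strategy \cite{Lev87,BRY14}. Our dimension reduction is the Hamming analogue of the one in \cite{CDJS17}.

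On the privacy side, Gilbert and McMillan \cite{GM18} prove lower bounds for testers that see only samples of the output. Those bounds do not apply to a probability oracle. Lipschitz filters \cite{JR13,LLRV25} and privacy wrappers \cite{LRSS25} address the different task of enforcing privacy on an untrusted function.

\subsection{Our Contributions}

Let $N=kd/\beta$, with $k=1$ for Lipschitz testing. All lower bounds below assume $0\le\delta\le1/32$ and $2^{-d/4}\le\beta\le2^{-17}$.

\begin{itemize}
\item \textbf{A lower bound for all testers:} Under the uniform distribution, privacy testing and Lipschitz testing need $\Omega(N\log\min\{n,N,1/\delta\})$ queries. Nonadaptive testers need $\Omega(N\log\min\{n,N\})$. The hard functions take values in $[0,3/2]$. (See Theorem~\ref{thm:lower}.)

\item \textbf{Matching testers, including continuous records:} We give privacy testers that meet both bounds, for every product distribution on every measurable record domain. This answers the question of \cite{DJT12} on continuous domains for independent records and finitely many outputs. For finite domains the same algorithms test the Lipschitz property. (See Theorem~\ref{thm:upper}.)

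\item \textbf{The value of adaptivity:} For uniform records in $[0,1]$ and fixed $\delta>0$, adaptivity saves a factor of $\Theta(\log N)$ in privacy testing. For $\delta\le1/N$, it saves at most a constant factor. (See Section~\ref{sec:table}.)
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} defines the two testing problems. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} gives the testers. Section~\ref{sec:table} lists the results for specific domains, and Section~\ref{sec:disc} states open problems.

\section{Preliminaries}\label{sec:prelim}

Records lie in a measurable space $\Sigma$ of size $n\in\{2,3,\dots,\infty\}$. Data sets are points of $\Sigma^d$, distributed according to a product measure $\Pi=\Pi_1\times\dots\times\Pi_d$ from which the tester can sample. An \emph{edge} is a pair of data sets that differ in exactly one coordinate. All sets and functions are assumed measurable. We write $\log$ for the binary logarithm and put $1/0=\infty$.

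\subsection{Differential Privacy and Generalized Differential Privacy}

Let $\A$ be a randomized algorithm whose output lies in a known set $\Gamma$ of size $k$, where $2\le k<\infty$. Write $\mu(o\mid x)=\Pr[\A(x)=o]$.

\begin{definition}[\cite{DMNS06,BBGLT11}, in the form used in \cite{DJT12}]
The algorithm $\A$ is $(\alpha,0,\beta)$-generalized differentially private (GDP) if there is a set $W$ with $\Pi(W)\le\beta$ such that $\mu(o\mid x)\le e^\alpha\mu(o\mid y)$ for all $o\in\Gamma$ and all edges $\{x,y\}$ disjoint from $W$. It is $\alpha$-differentially private if one can take $W=\emptyset$.
\end{definition}

\begin{definition}
Given $\alpha>0$, a $(\delta,\beta)$-privacy tester queries values $\mu(o\mid x)$. With probability at least $2/3$, it accepts if $\A$ is $\alpha$-differentially private and rejects if $\A$ is not $((1+\delta)\alpha,0,\beta)$-GDP.
\end{definition}

This is the task of Theorem~3.1 of \cite{DJT12}, with approximation factor $1+\delta$, except that we also permit two-sided error.

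\subsection{Lipschitz Property Testing}

A function $f:\Sigma^d\to\re$ is \emph{$\theta$-Lipschitz} if $|f(x)-f(y)|\le\theta$ on every edge. Equivalently, it is $\theta$-Lipschitz in the Hamming metric. We omit $\theta$ when it equals $1$.

\begin{definition}
A $(\delta,\beta)$-Lipschitz tester queries values of $f$. With probability at least $2/3$, it accepts if $f$ is Lipschitz and rejects if $\Pi(f\ne g)>\beta$ for every $(1+\delta)$-Lipschitz $g$.
\end{definition}

A tester is \emph{nonadaptive} if its queries do not depend on earlier answers. It has \emph{one-sided error} if it never rejects an input that it should accept. Throughout, $N=kd/\beta$ for privacy testing and $N=d/\beta$ for Lipschitz testing.

\section{Lower Bounds for Privacy and Lipschitz Testing}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\alpha>0$, $0\le\delta\le1/32$ and $2^{-d/4}\le\beta\le2^{-17}$. Let $\Sigma=[n]$ with $n\ge2$, or $\Sigma=[0,1]$ with $n=\infty$, and let $\Pi$ be uniform. The following hold both for $(\delta,\beta)$-privacy testers and for $(\delta,\beta)$-Lipschitz testers, with absolute implied constants.
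\begin{itemize}
\item \textbf{(adaptive)} Every tester makes $\Omega(N\log\min\{n,N,1/\delta\})$ queries.
\item \textbf{(nonadaptive)} Every nonadaptive tester makes $\Omega(N\log\min\{n,N\})$ queries.
\end{itemize}
\end{theorem}

We derive the theorem from a statement about tuples of functions $f_1,\dots,f_K:\Sigma^d\to[0,3/2]$, where a query returns one value $f_o(x)$. Call an edge $\{x,y\}$ \emph{steep} if $|f_o(x)-f_o(y)|>1+\delta$ for some $o$. Call the tuple \emph{far} if every set that meets all steep edges has measure greater than $\beta$.

\begin{lemma}\label{lem:main}
Make the assumptions of Theorem~\ref{thm:lower}, with $n$ finite. Distinguishing $K$-tuples of Lipschitz functions from far $K$-tuples with probability $2/3$ takes
\[
\Omega\Big(\frac{Kd}{\beta}\log\min\Big\{n,\frac{Kd}{\beta},\frac1\delta\Big\}\Big)
\]
queries. For nonadaptive algorithms the term $1/\delta$ can be omitted.
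\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

For Lipschitz testing take $K=1$. If $g$ is $(1+\delta)$-Lipschitz, then the set $\{f_1\ne g\}$ meets every steep edge. So a Lipschitz tester must reject a far function.

For privacy testing take $K=\lfloor k/2\rfloor$, leaving one output unused if $k$ is odd. On input $x$, the algorithm $\A$ picks a uniform $o\in[K]$. It outputs $(o,1)$ with probability
\[
p_o(x)=\tfrac12e^{\alpha(f_o(x)-3/2)}\le\tfrac12,
\]
and $(o,0)$ otherwise. For $0<p\le p'\le1/2$ we have $(1-p)/(1-p')\le p'/p$. Hence $\A$ is $\alpha$-differentially private when all $f_o$ are Lipschitz. On a steep edge, the probability of some output $(o,1)$ changes by a factor greater than $e^{(1+\delta)\alpha}$. Hence $\A$ is not $((1+\delta)\alpha,0,\beta)$-GDP when the tuple is far. One query to the tuple answers one query to $\mu$, so Lemma~\ref{lem:main} applies.

For $\Sigma=[0,1]$, cut $\Sigma$ into $n'=\lceil N\rceil$ equal intervals and lift the tuples on $[n']^d$ so that they are constant on cells. Lipschitz functions remain Lipschitz. In Claim~\ref{cl:far} below, farness is certified by a matching of more than $\beta (n')^d$ steep edges. Each edge of this matching lifts to two cells that are paired, point by point, by a translation along one coordinate. A set that meets all steep edges has at least the measure of one cell inside each such pair. So these tuples remain far, and the same lower bound holds. \qed

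\subsection{The Hard Instances}

We first describe the idea. At scale $j$, about a $2^j\lambda$ fraction of the lines have violations, and these involve about a $2^{-j}$ fraction of the symbols. The total amount of violation is thus the same at every scale. Inspecting one symbol on one line yields evidence with probability $O(\lambda)$, \emph{summed over all scales}. The difficulty is that a query involves $d$ symbols, so a tester might inspect many at once. To prevent this, a random third of the symbols act as locks, and changing any lock rerandomizes the informative part of the answer.

\paragraph{Parameters.}
Put
\[
m=\lfloor d/2\rfloor,\qquad\kappa=2^{15}\beta\le\tfrac14,\qquad\lambda=\frac{\kappa}{Km}.
\]
The assumptions force $d\ge68$. There are two versions of the construction:
\[
\begin{array}{lll}
\text{adaptive:}&L=\big\lfloor\log\min\{n,\frac1{4\lambda},\frac1{16\delta}\}\big\rfloor,&R=2^{L+1}-1;\\[4pt]
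\text{nonadaptive:}&L=\big\lfloor\log\min\{n,\frac1{4\lambda}\}\big\rfloor,&R=1.
\end{array}
\]
Let $Q=2R+2$ and $\eta=1/(2Q)$. In both versions $L\ge1$ and $\eta>\delta$.

\begin{definition}[Gadget]
A gadget consists of the following random data. The three items are independent.
\begin{enumerate}
\item A \emph{depth} $J\in[L+1]$ and a \emph{level} $\ell(a)\in[J]$ for each $a\in[n]$. We set $\Pr[J=j]=2^j\lambda$ for $j\le L$, so that $\Pr[J=L+1]\ge1/2$. Given $J$, the levels are independent, with $\Pr[\ell(a)=j]=2^{-j}$ for $j<J$ and $\Pr[\ell(a)=J]=2^{1-J}$.
\item Independent uniform bits $b_1,\dots,b_{L+1}$.
\item Independent uniform \emph{signs} $\sigma(a)\in\{-1,0,1\}$ for $a\in[n]$. A symbol of sign $0$ is a \emph{lock}.
\end{enumerate}
\end{definition}

Each symbol $a$ receives an interval $I(a)\subseteq\{0,\dots,R\}$. In the adaptive version, $I(a)$ consists of the $(L+1)$-bit integers whose leading bits are $b_1,\dots,b_{\ell(a)}$. In the nonadaptive version, $I(a)=\{0,1\}$ if $\ell(a)<J$, and $I(a)=\{b_J\}$ if $\ell(a)=J$. The \emph{value} of $a$ is
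\[
g(a)=\begin{cases}\min I(a)&\text{if }\sigma(a)=1,\\ \max I(a)&\text{if }\sigma(a)=-1,\\ 0&\text{if }\sigma(a)=0.\end{cases}
\]
All intervals of a gadget have a common point. Therefore
\begin{equation}\label{eq:order}
0\le g(a')-g(a)\le R\qquad\text{whenever }\sigma(a)=1\text{ and }\sigma(a')=-1.
\end{equation}

For $j\in[L]$, \emph{twisting at scale $j$} affects only gadgets of depth $j$. In such a gadget, the symbols of level $j$ and sign $-1$ compute their intervals with $1-b_j$ in place of $b_j$. After twisting, call a gadget \emph{broken} if $J=j$ and $b_j=1$. In a broken gadget,
\begin{equation}\label{eq:broken}
g(a)=g(a')+1\qquad\text{whenever }\ell(a)=\ell(a')=j,\ \sigma(a)=1\text{ and }\sigma(a')=-1.
\end{equation}

\paragraph{Blocks.}
A \emph{block} consists of $m$ independent gadgets, with signs $\sigma_i$ and values $g_i$, and an independent \emph{pad} $H$. The pad is a uniformly random function from subsets of $[m]\times[n]$ to $\{0,\dots,Q-1\}$. We call a pair $(i,a)$ an \emph{entry}, and identify $z\in[n]^m$ with its set of entries $\{(i,z_i):i\in[m]\}$. Let $\mathrm{locks}(z)$ be the set of entries of $z$ that have sign $0$. Define
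\[
c(z)=\sum_i\sigma_i(z_i)\bmod5,\qquad
v(z)=\Big(H(\mathrm{locks}(z))+\sum_ig_i(z_i)\Big)\bmod Q,
\]
with $v(z)\in\{0,\dots,Q-1\}$. The function of the block is
\[
F(z)=\begin{cases}
\eta\,v(z)&\text{if }c(z)\equiv-1,\\
1+\eta\,v(z)&\text{if }c(z)\equiv1\text{ and }v(z)\le R+1,\\
1&\text{if }c(z)\equiv1\text{ and }v(z)>R+1,\\
1/2&\text{otherwise.}
\end{cases}
\]

\paragraph{The tuple.}
Write $x\in[n]^d$ as $(y,z)$ with $y\in[n]^{d-m}$ and $z\in[n]^m$. The \emph{address} of $x$ is $u=y\bmod2\in\{0,1\}^{d-m}$. An address is \emph{active} if it has even weight. Take an independent block, with function $F_{o,u}$, for each $o\in[K]$ and each active $u$. Set $f_o(x)=F_{o,u}(z)$ if $u$ is active, and $f_o(x)=1/2$ otherwise. Let $\mathcal D_0$ be the resulting distribution on tuples. For $j\in[L]$, let $\mathcal D_j$ be the distribution obtained by twisting all gadgets at scale $j$.

\subsection{Proof of Lemma~\ref{lem:main}}

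The first two claims show that a tester must distinguish $\mathcal D_0$ from every $\mathcal D_j$. The next two show that this is expensive.

\begin{claim}[Untwisted instances]\label{cl:yes}
Every function in a tuple drawn from $\mathcal D_0$ is Lipschitz.
\end{claim}

\begin{proof}
All values lie in $[0,3/2]$, so an edge with an endpoint of value $1/2$ is not violated. An edge that changes $y$ either preserves the address, and hence the value, or has an inactive endpoint.

Within a block, points with $c\equiv-1$ have values in $[0,1/2]$, and points with $c\equiv1$ have values in $[1,3/2]$. It remains to consider an edge with $c(z^-)\equiv-1$ and $c(z^+)\equiv1$. The sign of the changed coordinate increases by $2$ modulo $5$, so it goes from $-1$ to $1$. The two endpoints thus have the same locks. By \eqref{eq:order}, $v(z^+)\equiv v(z^-)-t\pmod Q$ for some $0\le t\le R$. If $v(z^-)\ge t$, then $v(z^+)\le v(z^-)$. Otherwise $v(z^+)\ge Q-R=R+2$, and $F(z^+)=1$. In both cases $0\le F(z^+)-F(z^-)\le1$.
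\end{proof}

\begin{claim}[Twisted instances]\label{cl:far}
For each $j\in[L]$, with probability at least $14/15$ a tuple drawn from $\mathcal D_j$ has a matching of more than $\beta n^d$ steep edges. Such a tuple is far.
\end{claim}

\begin{proof}
Fix an active address $u$. It has $Km$ gadgets, indexed by $(o,i)$. Say that $z\in[n]^m$ is \emph{exposed} in gadget $(o,i)$ if that gadget is broken and gives $z_i$ level $j$. For fixed $z$ this has probability $2^j\lambda\cdot\frac12\cdot2^{1-j}=\lambda$.

In each broken gadget, list the symbols of level $j$ in increasing order and split them into consecutive pairs, leaving at most one over. A \emph{candidate} of gadget $(o,i)$ is an edge $\{z,z'\}$ in direction $i$ such that $\{z_i,z'_i\}$ is one of these pairs. Since $n2^{1-j}\ge2$, the expected number of pairs in a broken gadget is at least $(n2^{1-j}-1)/2\ge n2^{1-j}/4$. So the expected number of candidates, summed over the $Km$ gadgets, is at least $\kappa n^m/4$.

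A candidate is \emph{isolated} if neither endpoint is exposed in any other gadget. The isolated candidates form a matching. Given the data of its own gadget, a candidate is isolated with probability at least $1-2\kappa\ge1/2$.

So far we have used only depths, levels and bits. Fix these, and consider an isolated candidate $\{z,z'\}$ of gadget $(o,i)$. We require three further events in the block $(o,u)$.
\begin{itemize}
\item The signs of $z_i$ and $z_i'$ are $-1$ and $1$ in some order. This has probability $2/9$. Name the endpoints $z^-$ and $z^+$ accordingly.
\item The other $m-1$ signs sum to $0$ modulo $5$. This is independent of the first event. Its probability is $(1+2\phi_1^{m-1}+2\phi_2^{m-1})/5$, where $\phi_t=(1+2\cos(2\pi t/5))/3$. Since $\phi_1>|\phi_2|$, this is at least $1/5$.
\item $v(z^-)\le R$. Given all signs, this has probability $1/2$ over the pad.
\end{itemize}
When all three hold, \eqref{eq:broken} gives $v(z^+)=v(z^-)+1\le R+1$. Then $F_{o,u}(z^+)-F_{o,u}(z^-)=1+\eta$, so the candidate is steep. Let $Y_un^m$ be the number of steep isolated candidates. We have shown that
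\[
0\le Y_u\le\frac12,\qquad\E Y_u\ge\frac\kappa4\cdot\frac12\cdot\frac1{45}=\frac{\kappa}{360}.
\]

Let $\pi_u$ be the probability that a uniform data set has address $u$. Copying the matching of address $u$ to every $y$ with that address gives a matching of $Sn^d$ steep edges, where $S=\sum_{u\text{ active}}\pi_uY_u$. Each address bit has mean in $[1/3,2/3]$. Hence the active addresses have total probability at least $1/3$, and $\pi_u\le(2/3)^{d/2}\le2^{-d/4}\le\beta$. It follows that $\E S\ge\kappa/1080\ge30\beta$. The $Y_u$ are independent, so $\mathrm{Var}\,S\le(\beta/2)\E S$. By Chebyshev's inequality,
\[
\Pr[S\le\beta]\le\Pr[S\le\E S/2]\le2\beta/\E S\le1/15.\qedhere
\]
\end{proof}

We now introduce a model in which symbols are inspected one at a time. A \emph{prober} is a randomized algorithm that is told all signs for free. With one \emph{probe} it learns the level and the value of one symbol in one gadget. It never repeats a probe. It is \emph{nonadaptive} if its probes are determined by the signs and its own coins.

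\begin{claim}[Simulation]\label{cl:sim}
For every algorithm that makes at most $q\ge1$ queries to the tuple, there is a prober that makes at most $30q$ probes and whose acceptance probability is within $1/20$ of the algorithm's under each of $\mathcal D_0,\dots,\mathcal D_L$. If the algorithm is nonadaptive, so is the prober.
\end{claim}

\begin{proof}
We first give an exact simulation with no limit on the number of probes. Queries at inactive addresses are answered with $1/2$. For a query $z$ to a block, the prober computes $c(z)$ from the signs, so it only has to generate $v(z)$.

For each block, let $\Lambda$ be the set of locks that have been probed so far. Call $z$ and $z'$ \emph{alike} if $z\cap\Lambda=z'\cap\Lambda$. We maintain the following invariant: if two past queries to a block are alike, then every entry in their symmetric difference has been probed.

Given a new query $z$, the prober looks for the first past query $z'$ to the block that is alike to $z$. If there is one, it probes the unprobed entries of $z\triangle z'$ in a fixed order, and stops as soon as it has probed a lock.
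\begin{itemize}
\item \textbf{Case 1 [there is no $z'$, or a lock $e$ is probed]:} Now $z$ is alike to no past query. Indeed, if $e$ was probed, then by the invariant all past queries previously alike to $z'$ agree with $z'$ on whether they contain $e$, whereas $z$ does not. So $\mathrm{locks}(z)$ is a new argument for the pad, and the prober draws $v(z)$ uniformly at random.
\item \textbf{Case 2 [all of $z\triangle z'$ is probed and no lock is found]:} Since $z$ and $z'$ are alike, $z\triangle z'$ contains no lock at all. The pad terms cancel, and the prober computes $v(z)$ from $v(z')$ and the values of the entries in $z\triangle z'$.
\end{itemize}
Enlarging $\Lambda$ cannot make two queries alike. In Case 2, any past $z''$ alike to $z$ satisfies $z\triangle z''\subseteq(z\triangle z')\cup(z'\triangle z'')$. So the invariant is preserved. For every fixed choice of the gadgets, the simulated answers have exactly the distribution that the random pads give them. The probes depend only on the queries and the signs, so nonadaptivity is preserved.

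It remains to bound the number of probes. At most $q$ locks are probed, one per query. Fix the distribution $\mathcal D_j$, all depths, levels and bits, and all coins, so that only the signs are random. The run depends on the unprobed signs only through the at most $q$ residues $c(z)$. For a fixed string $\omega\in\mathbb Z_5^q$, consider the modified run that uses $\omega_t$ in place of $c(z)$ at the $t$-th query. (If the answers become impossible, let the algorithm halt.) The modified run reads a sign only when it probes that entry. Each probe is therefore a lock with probability $1/3$, independently of the past. The probability that this run makes $30q$ probes is at most
\[
\Pr[\mathrm{Bin}(30q,1/3)\le q]\le2^q\,\E\,2^{-\mathrm{Bin}(30q,1/3)}=2^q(5/6)^{30q}.
\]
The true run coincides with the modified run for some $\omega$. So it makes $30q$ or more probes with probability at most $(10\cdot(5/6)^{30})^q\le1/20$. Stopping the prober after $30q$ probes proves the claim.
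\end{proof}

\begin{claim}[The scales must be paid for separately]\label{cl:probe}
Suppose that a prober makes at most $t$ probes and accepts $\mathcal D_j$ with probability $a_j$. In the nonadaptive version of the construction, suppose also that the prober is nonadaptive. Then $\sum_{j=1}^L|a_0-a_j|\le8\lambda t$.
\end{claim}

\begin{proof}
By averaging, we may fix the signs and the prober's coins. A gadget \emph{collides} if its depth $J$ is at most $L$ and at least two of its probed symbols have level $J$. Let $C_j$ be the event that some gadget of depth $j$ collides.

Fix all depths and levels for the moment, and consider a transcript in which $C_j$ does not occur. In each gadget of depth $j$, at most one probed value depends on $b_j$. Since $b_j$ and $1-b_j$ have the same distribution, the transcript is equally likely under $\mathcal D_0$ and $\mathcal D_j$. Therefore $|a_0-a_j|\le\Pr_{\mathcal D_0}[C_j]$. A gadget has only one depth, so it suffices to show that the expected number of colliding gadgets under $\mathcal D_0$ is at most $8\lambda t$.

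\emph{Adaptive version.} Fix the bits, and let depths and levels be random. The value of a symbol is now a function of its level. Consider a history and the gadget that is probed next. This probe can make the gadget collide for the first time only if the largest level seen in it is some $j\le L$, this level has been seen exactly once, and $J=j$. The history determines $j$. The observed levels of this gadget are exactly twice as likely given $J=j$ as given $J=L+1$. Since gadgets are independent, Bayes' rule gives
\[
\Pr[J=j\mid\text{history}]\le\frac{2\Pr[J=j]}{\Pr[J=L+1]}\le2^{j+2}\lambda.
\]
Given $J=j$ and the history, the new symbol has level $j$ with probability $2^{1-j}$. So each probe creates a new colliding gadget with probability at most $8\lambda$.

\emph{Nonadaptive version.} The number $s$ of probes to a given gadget is fixed. The gadget collides with probability at most
\[
\sum_{j=1}^L2^j\lambda\min\Big\{1,\binom s2 4^{1-j}\Big\}
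\le\lambda\sum_{j\ge1:\,2^j\le s}2^j+\lambda\sum_{j\ge1:\,2^j>s}2s^22^{-j}\le6\lambda s.
\]
Summing over gadgets gives at most $6\lambda t$.
\end{proof}

To finish the proof of Lemma~\ref{lem:main}, take a distinguishing algorithm with $q$ queries. By Claims~\ref{cl:yes} and~\ref{cl:far}, it accepts $\mathcal D_0$ with probability at least $2/3$, and each other $\mathcal D_j$ with probability at most $1/3+1/15$. The prober of Claim~\ref{cl:sim} thus has
\[
a_0-a_j\ge\frac13-\frac1{15}-\frac2{20}=\frac16\qquad\text{for all }j\in[L].
\]
Claim~\ref{cl:probe} gives $L/6\le240\lambda q$, that is, $q=\Omega(LKd/\beta)$. Finally, $L\ge1$, and $L$ is within an additive constant of the logarithm in the statement of the lemma. \qed

\section{Matching Testers over Product Distributions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $0\le\delta\le1/2$ and $0<\beta\le1/2$. For every record domain $\Sigma$ and every product distribution $\Pi$, there are $(\delta,\beta)$-privacy testers with one-sided error and the following query complexities.
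\begin{itemize}
\item \textbf{(adaptive)} $O(N\log\min\{n,N,1/\delta\})$.
\item \textbf{(nonadaptive)} $O(N\log\min\{n,N\})$.
\end{itemize}
They use $\Pi$ only through samples. If $\Sigma$ is finite, the same holds for $(\delta,\beta)$-Lipschitz testers.
\end{theorem}

As usual, $O(\log(1/\gamma))$ repetitions reduce the failure probability to $\gamma$.

Put $\theta=1+\delta$. For privacy testing we follow \cite{DJT12} and consider the functions $f_o(x)=\frac1\alpha\ln\mu(o\mid x)$, with values in $[-\infty,\infty)$. Two values equal to $-\infty$ are considered to differ by $0$. For Lipschitz testing there is just one function. A \emph{random line} is obtained by choosing $o$ and $i\in[d]$ uniformly and $x\sim\Pi$. It is the function $h(a)=f_o(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_d)$ on $\Sigma$, with the measure $\nu=\Pi_i$. Our testers reject only when they see two values on one line that differ by more than $1$, so they have one-sided error.

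\begin{definition}[Defect]
A symbol $a$ is \emph{high} if $\nu\{h\ge h(a)\}\le\nu\{h<h(a)-\theta\}$. It is \emph{low} if $\nu\{h\le h(a)\}\le\nu\{h>h(a)+\theta\}$. The \emph{defect} $\rho$ of the line is the measure of the set of high or low symbols.
\end{definition}

\begin{claim}\label{cl:tails}
(i) If $h(a)>h(b)+\theta$, then $a$ is high or $b$ is low. (ii) If $\rho>0$, there are sets $T$ and $B$, each of measure at least $\rho/3$, such that $h(a)>h(b)+\theta$ for all $a\in T$ and $b\in B$.
\end{claim}

\begin{proof}
If (i) failed, we would have
\[
\nu\{h\ge h(a)\}>\nu\{h<h(a)-\theta\}\ge\nu\{h\le h(b)\}>\nu\{h>h(b)+\theta\}\ge\nu\{h\ge h(a)\}.
\]
For (ii), suppose that the high symbols have measure at least $\rho/2$. They form a countable increasing union of sets $\{h\ge h(a)\}$ with $a$ high. So some high $a$ has $\nu\{h\ge h(a)\}\ge\rho/3$. Take $T=\{h\ge h(a)\}$ and $B=\{h<h(a)-\theta\}$. The case of low symbols is symmetric.
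\end{proof}

We need two further lemmas, proved in Sections~\ref{sec:line} and~\ref{sec:dim}.

\begin{lemma}[Adaptive line test]\label{lem:line}
Let $\delta>0$. On every line, Algorithm~\ref{alg:line} makes at most $2\log(\theta/\delta)+2$ queries in expectation, and rejects with probability at least $\rho/36$.
\end{lemma}

\begin{lemma}[Dimension reduction]\label{lem:dim}
Let $\Sigma$ be finite and $f:\Sigma^d\to\re$. Suppose that, for each $i$, changing $f$ on a set of measure $\epsilon_i$ gives a function $f^{(i)}$ that varies by at most $\theta$ on every edge in direction $i$. Then $\Pi(f\ne g)\le4\sum_i\epsilon_i$ for some $\theta$-Lipschitz $g$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $M=4N$. We first show that a random line has $\E\rho\ge1/M$ whenever the input must be rejected.

For privacy, let $W$ be the set of $x$ such that, for some $o$ and $i$, the symbol $x_i$ is high or low on the corresponding line through $x$. By Fubini's theorem, $W$ is measurable and $\Pi(W)\le kd\,\E\rho$. By Claim~\ref{cl:tails}(i), every edge disjoint from $W$ satisfies the privacy condition with parameter $\theta\alpha$. So $\Pi(W)>\beta$, and $\E\rho>1/N$.

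For Lipschitz testing, overwrite the high and low symbols of each line in direction $i$ with the value of some remaining symbol, or with $0$ if none remains. This gives functions $f^{(i)}$ as in Lemma~\ref{lem:dim}, with $\sum_i\epsilon_i\le d\,\E\rho$. So $\E\rho>\beta/(4d)=1/M$.

\paragraph{The nonadaptive tester.}
For each $j=0,\dots,\lceil\log\min\{n,2M\}\rceil$, draw $\lceil104M/2^j\rceil$ random lines. On each, query $2^{j+1}$ independent samples from $\nu$ if $2^j<n$, and query the whole line otherwise. Each $j$ costs $O(M)$ queries.

Consider a line with $\rho\ge1/(2M)$, and the least $j\ge0$ with $2^j\ge\min\{n,1/\rho\}$. This $j$ is in the range above, and $2^{-j}\ge\rho/2$. A trial at scale $j$ on this line meets both $T$ and $B$ with probability at least $(1-e^{-1/3})^2\ge1/13$. So the rejection probabilities of all the trials sum to at least
\[
104M\cdot\frac1{26}\cdot\E\big[\rho\cdot\mathbf 1\{\rho\ge1/(2M)\}\big]\ge2.
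\]
The trials are independent, so the tester rejects with probability at least $1-e^{-2}$.

\paragraph{The adaptive tester.}
If $1/\delta\ge\min\{n,N\}$, use the nonadaptive tester. Otherwise run Algorithm~\ref{alg:line} on $\lceil72M\rceil$ independent random lines. Stop and accept if the total number of queries exceeds ten times the bound on its expectation given by Lemma~\ref{lem:line}. This takes $O(N\log(1/\delta))$ queries, and rejects with probability at least $1-e^{-2}-1/10>2/3$. \qed

\subsection{The Line Test and Proof of Lemma~\ref{lem:line}}\label{sec:line}

The test \emph{retains} some of the symbols it sees, and keeps the smallest interval $[lo,hi]$ containing their values. In each round it looks for a value that uses up more than half of the remaining slack. The batch size $w$ grows to compensate, exactly in expectation, for the chance of having stopped earlier.

\begin{algorithm}[htb]
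\caption{Adaptive line test}\label{alg:line}
\begin{algorithmic}[1]
\REQUIRE Query access to $h$, samples from $\nu$, and $\theta=1+\delta>1$
\STATE Draw $a\sim\nu$ and retain it. Set $lo=hi=h(a)$ and $w=1$.
\LOOP
\STATE Set $s=\theta-(hi-lo)$ and $U=\{a:h(a)>hi+s/2\text{ or }h(a)<lo-s/2\}$.
\STATE Query a batch of $w$ fresh samples. If none lies in $U$, accept.
\STATE Retain the first one in $U$ and update $lo,hi$. If $hi-lo>1$, reject.
\STATE Query fresh batches of $w$ samples until one meets the same set $U$. Let $G$ be the number of these batches, and set $w\leftarrow wG$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Cost.}
A round that does not halt at least halves $s$, and every round starts with $s\ge\delta$. So there are at most $\log(\theta/\delta)+1$ rounds. In a given round put $u=\nu(U)$ and $p=1-(1-u)^w$. If $p=0$, the round costs $w$ and halts. Otherwise its last step is reached with probability at most $p$, and $G$ is geometric with mean $1/p$. So the expected cost of the round is at most $2w$. The expected next value of $w$, counted as $0$ after halting, is at most $w$. Hence each round costs at most $2$ in unconditional expectation.

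\paragraph{Rejection probability.}
Assume $\rho>0$. Take $T$ and $B$ from Claim~\ref{cl:tails}, and put $\tau=\rho/3$ and $\varphi(z)=z/(1+z)$. Suppose that a round starts with batch size $w$, and that exactly $r$ of the sets $T,B$ contain no retained symbol. We show, by backward induction on the round, that the test goes on to reject with probability at least $3^{-r}\varphi(\tau w)$.

Values of symbols outside $U$ differ by at most $\theta$, so one of $T,B$ lies entirely inside $U$. That set contains no retained symbol, and $u\ge\tau$. With probability $p$ a new symbol is retained. It is distributed as $\nu$ conditioned on $U$ and is independent of $G$. So $r$ decreases with conditional probability at least $\tau/u$, and it never increases. If the test rejects at this point, as it must in the last possible round, imagine that $G$ is drawn anyway. The inductive bound is then valid because it is at most $1$. With $z=\tau w$, the rejection probability is therefore at least
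\[
3^{-r}\,(1+2\tau/u)\;p\,\E\varphi(zG).
\]
We have $\E[pG]=1$ and $\E[pG^2]=1+2(1-p)/p$. Also $(1-p)(1+uw)\le1$, so $(1-p)/p\le1/(uw)$. Jensen's inequality with the weights $pG$ gives
\[
p\,\E\varphi(zG)=z\,\E\Big[\frac{pG}{1+zG}\Big]\ge\frac z{1+z\,\E[pG^2]}\ge\frac z{1+z+2\tau/u}\ge\frac{\varphi(z)}{1+2\tau/u}.
\]
This completes the induction. Initially $w=1$ and $r\le2$, so the test rejects with probability at least $\varphi(\rho/3)/9\ge\rho/36$. \qed

\subsection{Repair Operator and Proof of Lemma~\ref{lem:dim}}\label{sec:dim}

We use the telescoping scheme of \cite{CDJS17}. In place of their matchings and alternating paths, we use a repair operator defined by convex minimization, which needs no order on $\Sigma$.

Rescale so that $\theta=1$. In each coordinate, discard the symbols of measure zero. This is harmless, because a real Lipschitz function on a subset of a metric space extends to the whole space. Let $\mathcal C_i$ be the set of functions that vary by at most $1$ on all edges in directions $1,\dots,i$. It is closed and convex. It is also closed under pointwise minimum, pointwise maximum and addition of constants.

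Fix $\xi>0$ and let $\psi(t)=\sqrt{t^2+\xi^2}$. Let $P_if$ be the minimizer of $\E_\Pi\psi(f-g)$ over $g\in\mathcal C_i$, which exists and is unique because $\psi$ is coercive and strictly convex. The operator $P_i$ commutes with addition of constants, and optimality under such additions gives $\E\psi'(f-P_if)=0$. So the positive and negative parts have the same mean, and we define
\[
\Phi_i(f)=\E\big[\psi'(f-P_if)^+\big]=\E\big[\psi'(f-P_if)^-\big].
\]

\begin{claim}\label{cl:repair}
For all functions $f$ and $\tilde f$, the following hold.
\begin{itemize}
\item \textbf{(order)} If $f\le\tilde f$, then $P_if\le P_i\tilde f$.
\item \textbf{(stability)} $|\Phi_i(f)-\Phi_i(\tilde f)|\le\Pi(f\ne\tilde f)$.
\item \textbf{(progress)} If $f$ varies by at most $1$ on all edges in direction $i$, then $P_if=P_{i-1}f$.
\end{itemize}
\end{claim}

\begin{proof}
For the first part, let $g=P_if$ and $\tilde g=P_i\tilde f$. By convexity, at every point
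\[
\psi(f-\min(g,\tilde g))+\psi(\tilde f-\max(g,\tilde g))\le\psi(f-g)+\psi(\tilde f-\tilde g).
\]
Taking expectations and using the optimality of $\tilde g$ shows that $\min(g,\tilde g)$ is also a minimizer for $f$. So it equals $g$.

For the second part, let $\bar f=\max(f,\tilde f)$. By the first part, $\bar f-P_i\bar f\le f-P_if$ wherever $\bar f=f$. Since $\psi'$ is increasing and $|\psi'|\le1$, the formula with positive parts gives $\Phi_i(\bar f)\le\Phi_i(f)+\Pi(\tilde f>f)$. Likewise $\tilde f-P_i\tilde f\ge\bar f-P_i\bar f$ wherever $\bar f=\tilde f$. The formula with negative parts gives $\Phi_i(\tilde f)\le\Phi_i(\bar f)+\Pi(f>\tilde f)$. Add the two inequalities, and then exchange the roles of $f$ and $\tilde f$.

For the third part, fix $x_i,\dots,x_d$ to obtain a slice. Because $\Pi$ is a product, $P_{i-1}$ acts on every slice separately and by the same operator. That operator preserves order and commutes with addition of constants, so it does not increase distances in the supremum norm (an observation of \cite{CT80}). The restrictions of $f$ to two slices that differ only in $x_i$ are within $1$ of each other, and hence so are their images. Thus $P_{i-1}f\in\mathcal C_i\subseteq\mathcal C_{i-1}$, and it is the minimizer over $\mathcal C_i$ as well.
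\end{proof}

By Claim~\ref{cl:repair},
\[
\Phi_i(f)\le\Phi_i(f^{(i)})+\epsilon_i=\Phi_{i-1}(f^{(i)})+\epsilon_i\le\Phi_{i-1}(f)+2\epsilon_i.
\]
Since $\Phi_0(f)=0$, we get $\E|\psi'(f-P_df)|=2\Phi_d(f)\le4\sum_i\epsilon_i$. Now let $\xi\to0$. The functions $P_df$ lie between $\min f$ and $\max f$, so a subsequence converges to a Lipschitz function $g$. Along it, $|\psi'(f-P_df)|\to1$ at every point where $g\ne f$. Hence $\Pi(f\ne g)\le4\sum_i\epsilon_i$. \qed

\section{The Bounds for Specific Record Domains}\label{sec:table}

The table gives the query complexity of privacy testing under the uniform distribution, in the parameter range of Theorem~\ref{thm:lower}. Recall that $N=kd/\beta$.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Records&Approximation&Adaptive&Nonadaptive\\ \hline
$\{0,1\}$&any $\delta$&$\Theta(N)$&$\Theta(N)$\\ \hline
$[n]$&$\delta\le1/N$&$\Theta(N\log\min\{n,N\})$&$\Theta(N\log\min\{n,N\})$\\ \hline
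$[0,1]$&$\delta\le1/N$&$\Theta(N\log N)$&$\Theta(N\log N)$\\ \hline
$[0,1]$&$\delta\ge1/N$&$\Theta(N\log(1/\delta))$&$\Theta(N\log N)$\\ \hline
\end{tabular}
\end{center}

For comparison, the reduction of \cite{DJT12} runs $k$ Lipschitz tests, each with proximity $\beta/k$ and failure probability $O(1/k)$. With the tester of \cite{CS13}, this takes $O(kN\log k)$ queries on the hypercube. The first row shows that the factor $k\log k$ can be removed, simply by sampling the output together with the line, and that no further asymptotic improvement is possible. The product-distribution tester of \cite{DJT12} requires $\delta<\beta/(kd^2)\le1/N$ in this application. At that accuracy, the second and third rows show that every extension to large record domains loses a logarithmic factor.

\section{Discussions and Open Problems}\label{sec:disc}

\paragraph{Privacy:} Our bounds are tight at constant confidence. We have not shown that the factor $\log(1/\gamma)$ for failure probability $\gamma$ is necessary. We also charge for each output probability separately. If one query returned the whole output distribution, the dependence on $k$ could be different, and it would be interesting to determine it for continuous records.

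\paragraph{Lipschitz Testing:} In our range of parameters, the uniform distribution is a hardest product distribution up to constant factors. For the $\ell_1$ metric, \cite{CDJS17} describe the complexity for individual distributions through optimal search trees. We do not know the corresponding quantity for the Hamming metric. The range $\beta<2^{-d/4}$ is also not covered by our lower bound.

\end{document}
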